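\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{On the Equivalence of Discounted Optimal Control and Infinite Linear Programming: A Short Proof by Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a deterministic, state constrained, discounted optimal control problem with no relaxation gap has the same value as the associated linear program over measures and its dual. The state that appears in the dynamics is replaced by an additional control, and its distance to the actual state is penalized. The resulting system is translation invariant, so its value function is automatically Lipschitz, and a convolution turns it into a smooth subsolution of the Hamilton-Jacobi-Bellman equation. Letting the penalty grow gives the primal and the dual equality together. The proof uses no separation, duality or superposition theorem and no theory of differential equations. It applies to continuous data and to every positive discount factor. We end with a consequence for polynomial subsolutions and an example.
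\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider a discounted optimal control problem (OCP) on an infinite horizon, in which the state must remain in a compact set. The occupation measure of every admissible trajectory solves one and the same linear equation. Minimizing the cost over all nonnegative solutions of that equation is a linear program (LP), whose dual maximizes over smooth subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation. Both programs bound the OCP from below. Kamoutsi, Sutter, Mohajerin Esfahani and Lygeros~\cite[Thm.~III.1]{KSML}, building on~\cite{FV,Vinter,GQ}, proved that both bounds are exact when relaxed controls do not lower the optimal cost. This is what justifies moment and sum-of-squares methods~\cite{LHPT} for such problems.

Three routes to results of this kind are known. The first, taken in~\cite{KSML}, mollifies the value function of the unconstrained problem. A separation theorem and an integral representation then express each feasible measure as a mixture of relaxed trajectories, and a support argument restores the state constraint. The dual equality comes from an abstract LP duality theorem.

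The second route quotes a superposition principle, as in~\cite[Lemma~1]{AKR} for a finite horizon. The deduction is brief because the work is done in that principle. It is proved either by separation and integral representation~\cite[Sec.~5]{Bernard}, or by smoothing the measure, following the resulting flow and passing to a limit of measures on curves~\cite{AGS,RW}. The dual equality again needs its own argument.

The third route is penalization; see Goreac and Iva\c{s}cu~\cite{GI}. In its most economical form, one penalizes the distance to the constraint set and smooths the unconstrained value function, directly or by Krylov's shaking of the coefficients~\cite{Krylov}. This keeps the nonlinear dynamics. One therefore needs a well-posed flow outside the constraint set, a Gronwall estimate to obtain regularity of the value function, and a way to handle the failure of convolution to commute with the vector field.

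\textbf{Contribution.}
We penalize a different constraint. In $\dot y=f(y,u)$ we replace the argument $y$ by a new control $\xi$ with values in the constraint set, and we charge $k|y-\xi|$ per unit time. As $k\to\infty$, this single term enforces both the differential equation and the state constraint. Trajectories are now plain integrals, and convolution commutes with the dynamics exactly, so the three requirements of the third route disappear. So does the convex analysis of the first two. What remains is two short lemmas, which prove~\cite[Thm.~III.1]{KSML} without its Lipschitz hypotheses and without its lower bound on the discount factor (Theorem~\ref{thm:main}).

The ingredients have precedents. Decoupling the state from its occurrence in the data is a device from the theory of necessary conditions; see Clarke~\cite{Clarke}. Translating curves and convolving the integrated dynamic programming inequality is Young's argument in the calculus of variations~\cite{Young}, as presented by Bernard~\cite[Sec.~5.2]{Bernard}; it is the closest antecedent of Lemma~\ref{lem:smooth}. Lemma~\ref{lem:limit} follows the usual convergence proof for penalty methods. Duality without Lipschitz hypotheses is known on a finite horizon from Vinter~\cite{Vinter}. What we believe to be new is the use of decoupling to reduce the whole equivalence theorem to these two steps.

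\textbf{Basic definitions and notations.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. For a compact metric space $Z$, the symbols $C(Z)$, $\mathcal{M}(Z)^+$ and $\mathcal{P}(Z)$ stand for the continuous functions, the finite nonnegative Borel measures and the probability measures on $Z$, and $\pair{\mu}{l}:=\int l\,\dd\mu$. For compact $X\subset\R^n$, we let $C^1(X)$ consist of the functions that are continuously differentiable near $X$.\footnote{Other conventions give the same theorem. We use only that the class contains $C^\infty(\R^n)$ and that the chain rule holds along Lipschitz curves in $X$.}

A \emph{Young measure} on $Z$ is a family $(\nu_t)_{t\ge0}$ in $\mathcal{P}(Z)$ such that $t\mapsto\pair{\nu_t}{l}$ is measurable for all $l\in C(Z)$. Beyond calculus and integration, the main proof uses only the classical compactness of Young measures~\cite[Ch.~IV]{Warga}: every sequence of Borel maps $z_k:[0,\infty)\to Z$ has a subsequence along which, for some Young measure $\nu$,
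\begin{equation}\label{eq:young}
\int_0^T l(t,z_k(t))\,\dd t\ \longrightarrow\ \int_0^T\!\!\int_Z l(t,z)\,\dd\nu_t(z)\,\dd t
\end{equation}
for all $T<\infty$ and $l\in C([0,T]\times Z)$. This fact involves no dynamics. To see it, note that the images of $e^{-t}\dd t$ under $t\mapsto(t,z_k(t))$ are tight, so a subsequence converges weakly. The limit has first marginal $e^{-t}\dd t$. Hence it disintegrates as $e^{-t}\dd\nu_t\,\dd t$ and gives no mass to $\{T\}\times Z$, and we may test the convergence with $e^t\,l\,\mathbf{1}_{\{t\le T\}}$.

\section{Problem Statement}

We work under the following hypothesis throughout.

\begin{assumption}[Control model]\label{ass:model}
The sets $X\subset\R^n$ and $U\subset\R^d$ are nonempty and compact, the maps $f:X\times U\to\R^n$ and $g:X\times U\to\R$ are continuous, and $\lambda>0$.
\end{assumption}

Put $Z:=X\times U$ and let $x_0\in X$. An \emph{admissible relaxed pair} consists of a continuous curve $x:[0,\infty)\to X$ and a Young measure $m$ on $U$ such that
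\begin{equation}\label{eq:dyn}
x(t)=x_0+\int_0^t\!\!\int_U f(x(s),u)\,\dd m_s(u)\,\dd s,\qquad t\ge0 .
\end{equation}
Its cost is
\begin{equation}\label{eq:cost}
\int_0^\infty e^{-\lambda t}\int_U g(x(t),u)\,\dd m_t(u)\,\dd t .
\end{equation}
The \emph{relaxed value} $V_X^R(x_0)$ is the infimum of~\eqref{eq:cost} over these pairs, with $\inf\emptyset=+\infty$. The \emph{value} $V_X(x_0)$ of the OCP is the infimum over those pairs for which $m_t=\delta_{u(t)}$ with $u(\cdot)$ Borel. The next hypothesis serves only to pass from one value to the other.

\begin{assumption}[No relaxation gap]\label{ass:gap}
The values $V_X$ and $V_X^R$ agree at $x_0$.
\end{assumption}

The hypotheses of~\cite[Thm.~III.1]{KSML} imply both assumptions. They further require that $f$ and $g$ be bounded and Lipschitz in $x$ on $\R^n\times U$, that $\lambda$ exceed the Lipschitz constant of $f$, and that an admissible control exist. In that case each control determines its trajectory, and the values above are those of~\cite{KSML}.

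\section{Linear Programming Formulation}

For $\phi\in C^1(X)$, define $A\phi\in C(Z)$ by
\[
A\phi(x,u):=\lambda\phi(x)-\nabla\phi(x)\cdot f(x,u).
\]
Let $\mathcal{F}_X$ be the set of all $\mu\in\mathcal{M}(Z)^+$ such that $\pair{\mu}{A\phi}=\phi(x_0)$ for every $\phi\in C^1(X)$. Call $\phi\in C^1(X)$ a \emph{smooth subsolution} if $A\phi\le g$ on $Z$. The primal and the dual LP are
\begin{align*}
\J(x_0)&:=\inf\{\pair{\mu}{g}:\ \mu\in\mathcal{F}_X\},\\
\J^*(x_0)&:=\sup\{\phi(x_0):\ \phi\text{ is a smooth subsolution}\}.
\end{align*}
We first recall the standard inequalities between these values.

\begin{proposition}[Lower bounds]\label{prop:weak}
$\J^*(x_0)\le\J(x_0)\le V_X^R(x_0)$.
\end{proposition}

\begin{proof}
If $\mu\in\mathcal{F}_X$ and $A\phi\le g$, then $\phi(x_0)=\pair{\mu}{A\phi}\le\pair{\mu}{g}$, which is the first inequality. Given an admissible relaxed pair, define its occupation measure $\mu\in\mathcal{M}(Z)^+$ by letting $\pair{\mu}{l}$ be~\eqref{eq:cost} with $l$ in place of $g$. The curve $x(\cdot)$ is Lipschitz, and for $\phi\in C^1(X)$ and almost every $t$,
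\[
-\frac{\dd}{\dd t}\big[e^{-\lambda t}\phi(x(t))\big]=e^{-\lambda t}\int_U A\phi(x(t),u)\,\dd m_t(u).
\]
Integrating over $[0,\infty)$ gives $\mu\in\mathcal{F}_X$. Since $\pair{\mu}{g}$ is the cost of the pair, the second inequality follows.
\end{proof}

\begin{theorem}[Equivalence]\label{thm:main}
Let Assumption~\ref{ass:model} hold. For every $x_0\in X$,
\[
V_X^R(x_0)=\J(x_0)=\J^*(x_0)\in(-\infty,+\infty].
\]
If Assumption~\ref{ass:gap} holds as well, this common value is $V_X(x_0)$.
\end{theorem}

We must show that $V_X^R(x_0)\le\J^*(x_0)$. To this end we compare both sides with the following unconstrained problem.

\begin{definition}[Decoupled problem]
For an integer $k\ge1$ and $y_0\in\R^n$, let
\begin{equation}\label{eq:W}
W_k(y_0):=\inf_{z}\int_0^\infty\! e^{-\lambda t}\big[g(z(t))+k|y(t)-\xi(t)|\big]\dd t ,
\end{equation}
where $z=(\xi,u):[0,\infty)\to X\times U$ ranges over all Borel maps, and
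\[
y(t):=y_0+\int_0^t f(z(s))\,\dd s .
\]
\end{definition}

The function $W_k$ is finite because $f$, $g$ and $X$ are bounded. For fixed $z$, replacing $y_0$ by $y_0+w$ translates the whole curve $y(\cdot)$ by $w$, and so changes the integral in~\eqref{eq:W} by at most $k|w|/\lambda$. Therefore
\begin{equation}\label{eq:lip}
|W_k(y_0+w)-W_k(y_0)|\le k|w|/\lambda .
\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
For all $k\ge1$ and $\varepsilon>0$ there is a smooth subsolution $\phi\in C^\infty(\R^n)$ with $\phi\ge W_k-2k\varepsilon/\lambda$. Consequently, $W_k(x_0)\le\J^*(x_0)$.
\end{lemma}

\begin{proof}
Take a $C^\infty$ probability density $\rho$ supported in $\{|w|\le\varepsilon\}$, and set
\[
\psi(x):=\int_{\R^n} W_k(x+w)\rho(w)\,\dd w .
\]
By~\eqref{eq:lip}, $\psi\in C^\infty(\R^n)$ and $\psi\ge W_k-k\varepsilon/\lambda$.

Fix $(x,u)\in Z$ and $h>0$, and put $v:=f(x,u)$. For $|w|\le\varepsilon$, start the decoupled problem at $x+w$ and hold $z$ equal to $(x,u)$ on $[0,h)$. On this interval $y(t)-\xi(t)=w+tv$. Taking the infimum over all continuations of $z$ after time $h$, we get
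\begin{multline*}
W_k(x+w)-e^{-\lambda h}W_k(x+hv+w)\\
\le\int_0^h e^{-\lambda t}\big[g(x,u)+k\varepsilon+kt|v|\big]\dd t .
\end{multline*}
The right side does not depend on $w$. Averaging against $\rho$ shows that it also bounds $\psi(x)-e^{-\lambda h}\psi(x+hv)$. Divide by $h$ and let $h\downarrow0$ to obtain
\[
A\psi(x,u)\le g(x,u)+k\varepsilon .
\]
Thus $\phi:=\psi-k\varepsilon/\lambda$ is as required. The last assertion follows by letting $\varepsilon\downarrow0$ with $k$ fixed.
\end{proof}

\begin{lemma}[Recoupling]\label{lem:limit}
$V_X^R(x_0)\le\sup_k W_k(x_0)$.
\end{lemma}

\begin{proof}
We may suppose that $c:=\sup_kW_k(x_0)$ is finite. Choose $z_k=(\xi_k,u_k)$, with curve $y_k$ starting at $x_0$, such that $G_k+kD_k\le c+1/k$, where
\begin{align*}
G_k&:=\int_0^\infty e^{-\lambda t}g(z_k(t))\,\dd t,\\
D_k&:=\int_0^\infty e^{-\lambda t}|y_k(t)-\xi_k(t)|\,\dd t .
\end{align*}
Then $\limsup G_k\le c$. Also $D_k\to0$, since $G_k\ge-\|g\|_\infty/\lambda$.

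Pass to a subsequence satisfying~\eqref{eq:young}. Testing with the components of $f$ gives, for every $t\ge0$,
\begin{equation}\label{eq:limit}
y_k(t)\to y(t):=x_0+\int_0^t\pair{\nu_s}{f}\,\dd s .
\end{equation}
Testing with $e^{-\lambda t}g$, whose integrals beyond time $T$ are at most $e^{-\lambda T}\|g\|_\infty/\lambda$ in absolute value, gives
\begin{equation}\label{eq:limitcost}
\int_0^\infty e^{-\lambda t}\pair{\nu_t}{g}\,\dd t=\lim_k G_k\le c .
\end{equation}
Finally, $y$ is continuous, so we may test with $e^{-\lambda t}|y(t)-\xi|$. For every $T$,
\begin{align*}
\int_0^T\! e^{-\lambda t}&\int_Z|y(t)-\xi|\,\dd\nu_t(\xi,u)\,\dd t\\
&=\lim_k\int_0^T e^{-\lambda t}|y(t)-\xi_k(t)|\,\dd t\\
&\le\lim_k\Big(D_k+\int_0^T|y(t)-y_k(t)|\,\dd t\Big)=0,
\end{align*}
by~\eqref{eq:limit} and bounded convergence. Hence, for almost every $t$, we have $y(t)\in X$ and $\nu_t=\delta_{y(t)}\otimes m_t$, where $m_t$ is the marginal of $\nu_t$ on $U$. As $X$ is closed and $y$ is continuous, $y(t)\in X$ for all $t$. Now~\eqref{eq:limit} says that $(y,m)$ satisfies~\eqref{eq:dyn}, and~\eqref{eq:limitcost} says that its cost is at most $c$.
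\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:limit}, Lemma~\ref{lem:smooth} and Proposition~\ref{prop:weak} give, in this order,
\begin{equation}\label{eq:chain}
V_X^R\le\sup_kW_k\le\J^*\le\J\le V_X^R
\end{equation}
at every $x_0\in X$. Under Assumption~\ref{ass:gap}, $V_X^R(x_0)$ may be replaced by $V_X(x_0)$.
\end{proof}

\section{Polynomial Subsolutions and Illustrative Example}

The subsolutions of Lemma~\ref{lem:smooth} do not depend on $x_0$. A single sequence therefore serves all initial states, and also all initial distributions, such as those used for controller design in~\cite[Sec.~IV]{KSML}.

\begin{corollary}[Polynomial subsolutions]
Under Assumption~\ref{ass:model}, there are polynomials $p_k$ with $Ap_k<g$ on $Z$ and $p_k\le V_X^R$ on $X$ such that
\[
\pair{\mu_0}{p_k}\to\int_X V_X^R\,\dd\mu_0\qquad\text{for every }\mu_0\in\mathcal{P}(X).
\]
\end{corollary}

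\begin{proof}
Lemma~\ref{lem:smooth} provides a smooth subsolution $\phi\ge W_k-1/k$, and $A(\phi-1/k)\le g-\lambda/k$. Approximate $\phi-1/k$ and its gradient uniformly, on a cube containing $X$, by a polynomial $p_k$ and its gradient. For a close enough approximation, $Ap_k<g$ on $Z$ and $p_k\ge W_k-3/k$ on $X$. Proposition~\ref{prop:weak} gives $p_k\le V_X^R$. The continuous functions $W_k$ increase with $k$, and by~\eqref{eq:chain} their limit on $X$ is $V_X^R$. The claim follows by monotone convergence.
\end{proof}

For polynomial data, the strict inequality $g-Ap_k>0$ is the form of positivity to which the sum-of-squares certificates of~\cite[Sec.~IV]{KSML} apply.

Our example lies outside the hypotheses of~\cite{KSML} and shows that the limit $k\to\infty$ cannot be omitted. Let $X=[0,1]$, let $U$ be a single point, and take
\[
\lambda=1,\qquad f(x)=2\sqrt{x}\,(1-\sqrt{x}),\qquad g(x)=-\sqrt{x}.
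\]
The curve given by $\sqrt{x(t)}=1-(1-\sqrt{x_0})e^{-t}$ is admissible and costs $-(1+\sqrt{x_0})/2$. For $x_0=0$ it is not the only trajectory, since the state may also rest at the origin. For $\varepsilon>0$, the function $\phi_\varepsilon(x):=-(1+\sqrt{x+\varepsilon})/2$ satisfies
\begin{align*}
A\phi_\varepsilon(x)&=-\frac{1+\sqrt{x+\varepsilon}}{2}+\frac{\sqrt{x}\,(1-\sqrt{x})}{2\sqrt{x+\varepsilon}}\\
&\le-\frac{1+\sqrt{x}}{2}+\frac{1-\sqrt{x}}{2}=g(x).
\end{align*}
Letting $\varepsilon\downarrow0$, we find that $V_X$, $V_X^R$, $\J$ and $\J^*$ all equal $-(1+\sqrt{x_0})/2$ at $x_0$. No Lipschitz minorant of this function touches it at the origin. Hence the dual LP has no maximizer for $x_0=0$, and $W_k(0)<V_X(0)$ for every $k$.

\end{document}
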